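\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hy}{\hat{y}}
\newcommand{\regsq}{\mathrm{Reg}_{\mathrm{Sq}}}
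\newcommand{\breg}{\mathrm{BR}\mbox{-}\mathrm{Regret}}
\newcommand{\algf}{\texttt{MinMaxDB}}

\title{\bfseries A Short and Elementary Regret Analysis for\\ Contextual Dueling Bandits under Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{SK22} that $K$-armed contextual dueling bandits reduce efficiently to online square loss regression, with best-response regret $O(\sqrt{KT\,\regsq(T)})$. The crux of that theorem is the feasibility of the convex program that the algorithm solves in each round, which was originally obtained by smoothing an auxiliary game and applying a minimax theorem. We show that one derivative is enough: the distribution that minimizes the variance of the $K$ constraint values makes them all equal, and skew-symmetry then determines their common value. This gives an analysis of the same algorithm that uses no minimax, duality, or fixed point theorem. It also improves the constant and removes the restriction on the horizon.
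\end{abstract}

\section{Introduction}
\label{sec:intro}

It is often easier to learn which of two options a user prefers than to learn how good either one is. The \emph{contextual dueling bandit} problem of \citet{CDB} models sequential decisions with this kind of feedback: the learner sees a context, proposes two actions, and is told which of them won a noisy comparison. Preferences may be cyclic, so a good learner has to approach an equilibrium of an unknown zero-sum game that changes with the context.

\citet{SK22} gave an oracle-efficient algorithm, \algf, with $\sqrt{T}$-type regret for the realizable version of the problem. In each round it samples two actions from a distribution that satisfies $K$ convex inequalities. Given such a distribution, the regret bound is a short calculation. The real work is to show that the distribution exists, and for this they use the minimax theorem for convex-concave functions. This leads to the following question:
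\begin{quote}
\begin{center}
\emph{Is there a direct, elementary reason why the action selection program always has a solution?}
\end{center}
\end{quote}
We give such a reason, and with it a short proof of the whole theorem.

\subsection{Our contributions}
\label{sec:cont}

Our contribution is a new proof of the following result. Here $\regsq(T)$ is the regret of the regression oracle; the formal setting is in Section~\ref{sec:prob}.

\begin{thm}
\label{thm:main}
Suppose that Assumptions~\ref{ass:oracle} and~\ref{ass:real} hold. For every $\gamma>0$ and $T\ge1$, the program in \algf{} (Algorithm~\ref{alg:main}) is feasible in every round and, whichever solutions are used,
\[
\E[\breg_T]\le \frac{5KT}{\gamma}+\frac{\gamma}{8}\regsq(T).
\]
In particular, $\gamma=\sqrt{20KT/\regsq(T)}$ gives $\E[\breg_T]\le\frac34\sqrt{5KT\,\regsq(T)}$. Each round can be implemented with $\binom K2$ oracle predictions, one oracle update, and $O(K^4\log(K+\gamma))$ arithmetic operations.
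\end{thm}

For the same algorithm and the same $\gamma$, \citet{SK22} state the bound $\sqrt{5KT\,\regsq(T)}$ for $T\ge4K\regsq(T)$, with $\mathrm{poly}(K)$ overhead. We make explicit two things that their statement leaves implicit. One is the logarithmic cost of numerical precision in the convex solver. The other is the expectation, for which Remark~\ref{rem:sense} gives pathwise and high-probability alternatives.

\paragraph{What is simpler.}
The original proof bounds the value of a game among the predicted matrix, the learner, the true matrix, and a comparator. It first eliminates the true matrix and restricts the learner to product distributions. It then smooths the simplex, exchanges a minimum and a maximum, lets the learner copy the comparator, bounds three resulting terms, and tunes the smoothing parameter. The last step requires $\gamma\ge2K$. An appendix of the same paper derives the regret bound more directly from the constraints, but it still depends on the smoothed minimax argument for their feasibility.

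We replace that argument with the single derivative in Eqn.~\eqref{eq:derivative}. There is no auxiliary game, no smoothing, and no error term, and the conclusion is an exact identity for every $\gamma$. Feasibility and regret are proved from first principles, without even using that the program is convex. The only outside result in the proof of Theorem~\ref{thm:main} is the ellipsoid method, which serves as the convex solver in the running time bound.

\subsection{Related work}
\label{sec:rel}

\paragraph{Contextual dueling bandits.}
The algorithm, the regret notion, and the theorem are due to \citet{SK22}, and theirs is the simplest earlier proof we know. Our passage from the constraints to the regret is the AM--GM argument of their appendix, shortened by applying it entrywise to a single comparator action. Later work of \citet{SS25} treats offline oracles and continuous action spaces through regularized min-max optimization.

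\paragraph{Inverse gap weighting.}
Charging each round's regret to the oracle's squared error is the method of \citet{FR20}, who build on the inverse gap weighting rule of \citet{AL99}. For ordinary bandits, the log-barrier form of this rule solves the per-round minimax problem and is an equalizing strategy \citep{FGMZ20,FR23}. We borrow from these works the idea of looking for an equalizer.

\paragraph{Regularized equilibria.}
The distribution in our Lemma~\ref{lem:equal} is a familiar object elsewhere. It is the log-barrier regularized equilibrium of a symmetric game \citep[cf.][]{FMKVP26} and a stationary point of the replicator-mutator dynamics, whose existence is known \citep{BBA19,ASI22}. It is also closely related to the central path of a skew-symmetric linear program \citep{T01}. The device we use to construct it has a history too. Decreasing a sum of squared residuals, with the cross term cancelled by skew-symmetry, goes back to \citet{BvN50} and underlies Nikaid\^o's proof of the minimax theorem \citep[see][]{C25}. \citet{FMKVP26} use a norm of the log-barrier regularized residual as a potential for last-iterate convergence. What we add is the observation that, applied to the plain variance of the \algf{} constraints, this device proves their feasibility in a few lines.

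\section{Problem Setup}
\label{sec:prob}

\textbf{Notation.} Let $K\ge2$ and $[K]=\{1,\dots,K\}$. We write $\Delta_K$ for the probability simplex and $\Delta_K^\circ$ for the set of its points with all coordinates positive. The set of \emph{preference matrices} is $\cP=\{\Y\in[-1,1]^{K\times K}:\Y^\top=-\Y\}$. Note that $\bv^\top\Y\bv=0$ for all $\Y\in\cP$ and $\bv\in\R^K$. We are given a context set $\cX$ and a class $\cF$ of functions $\cX\to\cP$. For $z=(x,a,b)$ we abbreviate $f(x)[a,b]$ to $f(z)$.

\subsection{Online Regression Oracle}

At the start of round $t$, the oracle holds a predictor $\hy_t:\cX\times[K]^2\to[-1,1]$ computed from earlier examples. We may evaluate it at any input. At the end of the round, the oracle is updated with one input $z_t$ and its label $o_t\in[-1,1]$.

\begin{assum}
\label{ass:oracle}
There is a known number $\regsq(T)>0$ such that, on every sequence of examples,
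\[
\sum_{t=1}^T(\hy_t(z_t)-o_t)^2-\inf_{f\in\cF}\sum_{t=1}^T(f(z_t)-o_t)^2\le\regsq(T).
\]
\end{assum}

\subsection{Setup and Objective}

In round $t$, a pair $(x_t,\bP_t)$ is drawn independently from a distribution $\cD$ on $\cX\times\cP$. The learner sees only $x_t$ and draws a duel $(a_t,b_t)\in[K]^2$. It then observes an outcome $o_t\in\{-1,+1\}$ with mean $P_t[a_t,b_t]$.

\begin{assum}[Realizability]
\label{ass:real}
The function $f^\star(x):=\E_{\cD}[\bP\mid x]$ belongs to $\cF$.
\end{assum}

\paragraph{Objective: Best-Response Regret.}
Let $\E_t$ denote expectation conditional on the earlier rounds, $x_t$, $\hy_t$, and the learner's distribution over duels in round $t$. The learner aims to minimize
\[
\breg_T:=\sum_{t=1}^T\max_{\q\in\Delta_K}\sum_{i\in[K]}q[i]\;\E_t\bigg[\frac{f^\star(x_t)[i,a_t]+f^\star(x_t)[i,b_t]}{2}\bigg].
\]
If $a_t$ and $b_t$ both have distribution $\p_t\in\Delta_K$, the $t$-th term equals $\max_i\,(f^\star(x_t)\p_t)[i]$.

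\section{Warm up: The Constraints Hold on Average}
\label{sec:warm}

Given $\Y\in\cP$ and $\gamma>0$, define the \emph{score} of action $i$ under $\p\in\Delta_K^\circ$ by
\[
s_i(\p):=(\Y\p)[i]+\frac{2}{\gamma\,p[i]},\qquad \s(\p):=(s_1(\p),\dots,s_K(\p)).
\]
This is the predicted advantage of $i$ over $\p$, plus a bonus for being rarely played. Algorithm~\ref{alg:main} asks for a distribution under which every score is at most $5K/\gamma$.

\begin{algorithm}[ht]
\caption{\algf{} \citep{SK22}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\gamma>0$ and a regression oracle for $\cF$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Let $\widehat\Y_t\in\cP$ be the matrix with $\widehat Y_t[a,b]=\hy_t(x_t,a,b)$ for $a<b$.
\STATE Choose any $\p_t\in\Delta_K^\circ$ such that
\begin{equation}
\label{eq:program}
(\widehat\Y_t\p_t)[i]+\frac{2}{\gamma\,p_t[i]}\le\frac{5K}{\gamma}\qquad\text{for all }i\in[K].
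\end{equation}
\STATE Draw $a_t$ and $b_t$ independently from $\p_t$, and observe $o_t$.
\STATE Give the oracle the input $z_t=(x_t,a_t,b_t)$ with label $o_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every $\p\in\Delta_K^\circ$ meets this requirement on average, since
\begin{equation}
\label{eq:average}
\sum_{i}p[i]\,s_i(\p)=\p^\top\Y\p+\frac{2K}{\gamma}=\frac{2K}{\gamma}.
\end{equation}
So it suffices to make the scores \emph{equal}. If $\Y\p$ were a fixed reward vector, inverse gap weighting would do this. Here the rewards move with $\p$, so we make the scores as equal as we can by minimizing their variance.

\section{Main result: Equalizing the Scores}
\label{sec:main}

\begin{lem}
\label{lem:equal}
For every $\Y\in\cP$ and $\gamma>0$, there is $\p\in\Delta_K^\circ$ with $s_i(\p)=2K/\gamma$ for all $i\in[K]$.
\end{lem}

\begin{proof}
Let $\bd(\p):=\s(\p)-\big(\frac1K\sum_i s_i(\p)\big)\mathbf 1$ be the vector of centered scores. As $\min_i p[i]\to0$, the score of the least likely action tends to infinity, while that of the most likely action, which has probability at least $1/K$, stays bounded. Thus $\|\bd(\p)\|_2\to\infty$, and so the continuous function $\|\bd(\cdot)\|_2^2$ attains its minimum at some $\p\in\Delta_K^\circ$.

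Put $\bv:=\bd(\p)$. Since $\bv^\top\mathbf 1=0$, the point $\p+\epsilon\bv$ lies in $\Delta_K^\circ$ for small $|\epsilon|$, and
\begin{equation}
\label{eq:derivative}
0=\frac12\,\frac{d}{d\epsilon}\|\bd(\p+\epsilon\bv)\|_2^2\,\Big|_{\epsilon=0}
=\bv^\top\frac{d}{d\epsilon}\,\s(\p+\epsilon\bv)\,\Big|_{\epsilon=0}
=\underbrace{\bv^\top\Y\bv}_{=\,0}-\frac2\gamma\sum_i\frac{v[i]^2}{p[i]^2}.
\end{equation}
Hence $\bv=\mathbf 0$, which says that the scores are equal. By Eqn.~\eqref{eq:average}, they equal $2K/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: feasibility and regret]
Program~\eqref{eq:program} is feasible by Lemma~\ref{lem:equal}. Fix a round $t$ and an action $i$, and let $\M:=f^\star(x_t)-\widehat\Y_t$ and $e_t:=\hy_t(z_t)-f^\star(z_t)$. Then
\[
(f^\star(x_t)\p_t)[i]-\frac{5K}{\gamma}
\;\le\;\sum_b p_t[b]\Big(M[i,b]-\frac{2}{\gamma\,p_t[i]}\Big)
\;\le\;\frac\gamma8\sum_b p_t[i]\,p_t[b]\,M[i,b]^2
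\;\le\;\frac\gamma8\,\E_t[e_t^2].
\]
The first step is Eqn.~\eqref{eq:program}. The second is $u-1/c\le cu^2/4$ with $c=\gamma p_t[i]/2$. For the third, recall that $\M$ is skew-symmetric. The term $b=i$ vanishes, and for each $b\ne i$ the duel that lists $i$ and $b$ in increasing order has probability $p_t[i]p_t[b]$ and gives $e_t^2=M[i,b]^2$. Maximizing over $i$ and summing over $t$,
\begin{equation}
\label{eq:pathwise}
\breg_T\le\frac{5KT}{\gamma}+\frac\gamma8\sum_{t=1}^T\E_t[e_t^2].
\end{equation}
Finally, $\E_t[o_t\mid z_t]=f^\star(z_t)$, so $\E[e_t^2]=\E[(\hy_t(z_t)-o_t)^2-(f^\star(z_t)-o_t)^2]$. By Assumptions~\ref{ass:oracle} and~\ref{ass:real}, these terms sum to at most $\regsq(T)$. Taking expectations in Eqn.~\eqref{eq:pathwise} proves the bound. At $\gamma=\sqrt{20KT/\regsq(T)}$, its two terms are $\frac12$ and $\frac14$ times $\sqrt{5KT\,\regsq(T)}$.
\end{proof}

As in the original paper, efficiency comes from the convexity of Program~\eqref{eq:program}. For completeness we supply the details, using the following standard guarantee.

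\begin{fact}[Ellipsoid method; see \citealp{GLS88}]
\label{fact:ellipsoid}
Let $C\subset\R^n$ be a closed convex set that lies in a given unit ball and contains some ball of radius $r\le1/2$. Given a separation oracle for $C$, one can find a point of $C$ in $O(n^2\log(1/r))$ iterations, each using one oracle call and $O(n^2)$ arithmetic operations.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}: running time]
We work in the hyperplane $\sum_ip[i]=1$, where $\Delta_K$ lies in the unit ball around the uniform distribution. The scores are convex, so an infeasible point is separated in $O(K^2)$ operations, either by a nonpositive coordinate or by the gradient of a violated constraint. Every $\w$ within distance $1/(2K)$ of the uniform distribution has scores at most $1+4K/\gamma$. Take $\p$ from Lemma~\ref{lem:equal} and $\theta:=\min\{1,K/\gamma\}$. By convexity, $(1-\theta)\p+\theta\w$ has scores at most $\theta+4K/\gamma\le5K/\gamma$. So the feasible set contains a ball of radius $\theta/(2K)=1/(2\max\{K,\gamma\})$, and Fact~\ref{fact:ellipsoid} gives the claim.
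\end{proof}

\begin{rem}[Forms of the guarantee]
\label{rem:sense}
The quantity $\breg_T$ is random. \citet{SK22} state their bound without an expectation, and their proof uses $\sum_t\E_t[e_t^2]\le\regsq(T)$ as the oracle's guarantee. Eqn.~\eqref{eq:pathwise} holds on every sample path, so under that guarantee our bounds also hold without an expectation. Under Assumptions~\ref{ass:oracle} and~\ref{ass:real} alone, no algorithm satisfies such a bound almost surely (Appendix~\ref{app:sure}), but a high-probability version holds (Appendix~\ref{app:hp}).
\end{rem}

\section{Discussion: The Role of the Minimax Theorem}
\label{sec:disc}

Fix $\Y\in\cP$ and let $\gamma\to\infty$. Any limit point $\p$ of solutions to Program~\eqref{eq:program} satisfies $\Y\p\le\mathbf 0$, so it is a von Neumann winner in the sense of \citet{CDB}. Feasibility of the program therefore implies the minimax theorem for symmetric games, and every analysis of \algf{} has to import or prove a statement at least that strong. Lemma~\ref{lem:equal} proves one. It is short because the exploration bonus $2/(\gamma p[i])$ does two jobs: its blow-up keeps the minimizer away from the boundary, and its negative slope forces $\bv=\mathbf 0$ in Eqn.~\eqref{eq:derivative}. The singularity that the original proof has to smooth away is what makes the direct argument work.

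\appendix

\section{Appendix for Sec.~\ref{sec:main}}

This appendix supports Remark~\ref{rem:sense}. It is not used in the proof of Theorem~\ref{thm:main}.

\subsection{An Example for Remark~\ref{rem:sense}}
\label{app:sure}

Take a single context, $K=2$, and $\cF=\{f_+,f_-\}$ with $f_\pm[1,2]=\pm\frac12$. Exponential weights achieves $\regsq(T)=O(1)$ for this class \citep[Chapter~3]{CBL06}. Consider any learner, and let $\mathbf m_t$ be the average of the two marginals of its distribution over duels in round $t$. Its regret in that round is $m_t[2]/2$ under $f_+$ and $m_t[1]/2$ under $f_-$. On every transcript, the two total regrets therefore sum to $T/2$. Each outcome has conditional probability at least $1/4$ in both instances, so the two laws of the transcript have the same null sets. Hence a regret bound that holds almost surely in both instances is at least $T/4$.

\subsection{A High-Probability Bound}
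\label{app:hp}

Let $\xi_t:=o_t-f^\star(z_t)$ and
\[
Z_t:=(\hy_t(z_t)-o_t)^2-(f^\star(z_t)-o_t)^2=e_t^2-2e_t\xi_t,
\]
so that $\sum_tZ_t\le\regsq(T)$ always. Given the past and $z_t$, the variable $\xi_t$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma and $e_t^2\le4$,
\[
\E_t\big[\exp(-Z_t/4)\mid z_t\big]\le\exp(-e_t^2/8)\le1-e_t^2/16.
\]
Averaging over $z_t$ gives $\E_t[\exp(-Z_t/4)]\le\exp(-\E_t[e_t^2]/16)$. By the tower rule,
\[
\E\bigg[\exp\bigg(\sum_{t=1}^T\Big(\frac{\E_t[e_t^2]}{16}-\frac{Z_t}{4}\Big)\bigg)\bigg]\le1.
\]
Fix $\delta\in(0,1)$ and put $R_\delta:=\regsq(T)+4\log(1/\delta)$. By Markov's inequality, $\sum_t\E_t[e_t^2]\le4R_\delta$ with probability at least $1-\delta$. On this event, Eqn.~\eqref{eq:pathwise} gives
\[
\breg_T\le\frac{5KT}{\gamma}+\frac{\gamma R_\delta}{2},
\]
which equals $\frac32\sqrt{5KTR_\delta}$ for $\gamma=\sqrt{20KT/R_\delta}$.

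\end{document}
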